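\documentclass[journal,letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Fv}{\mathbf{F}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Tv}{\mathbf{T}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Vt}{\tilde{\mathbf{V}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dm}{D_{\min}}

\begin{document}

\title{\LARGE \bf Transmitting a Gaussian source over a Gaussian wiretap
channel when the SNR falls below its design value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of a Gaussian source over a Gaussian wiretap
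channel of matched bandwidth, with leakage rate $L$ to an eavesdropper whose
signal to noise ratio (SNR) $s_e$ is fixed. Known hybrid schemes are optimal
at a design SNR $s_d$ and have distortion exponent $-1$ above it. We treat
actual SNRs $s$ between $s_e$ and $s_d$. Every scheme that is optimal at $s_d$
has normalized distortion at least $1-(1-e^{-2L})^{\theta}$ at such an $s$,
where $\theta=\log(1+1/s)/\log(1+1/s_e)$. A scheme built on a random polynomial
map meets this bound asymptotically as $L\to0$, while remaining optimal at $s_d$
and keeping the exponent $-1$. If a loss of a factor $e^{2\eta}$ is allowed at
$s_d$, the least distortion at $s$ is $(1+o(1))(1-(L+s\eta)^{\theta})$ as
$L+s\eta\to0$, uniformly over $s_e<s\le s_d/2$. For every $\eta$ and every $L$
below the eavesdropper's capacity we determine it within a constant factor,
provided $s/s_d$ is bounded away from one.
\end{abstract}

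\section{Introduction, system model and problem statement}

When a Gaussian source is sent over a Gaussian channel of the same bandwidth,
uncoded transmission is optimal at all SNRs at once \cite{goblick}. A limit on
the information leaked to an eavesdropper destroys this property, and the
transmitter has to pick a design SNR. Wilson and Narayanan \cite{wn} gave a
hybrid scheme that is optimal at the design SNR and, for positive leakage, has
distortion exponent $-1$ above it. Its digital layer operates at capacity, so
its guarantee ends as soon as the channel is worse than planned. In this paper
we drop the assumption that the actual SNR is at least the design SNR.

We normalize the source variance and the power to one, and use natural
logarithms. Boldface denotes vectors, $|\cdot|$ is the Euclidean norm, and
$\Zv,\Zv',\Zv_i$ denote independent standard Gaussian noises. The source is
$\Vv\sim\Nc(0,I_n)$. A \emph{scheme} is a sequence, indexed by $n$, of
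randomized encoders $\Vv\mapsto\Xv\in\mathbb{R}^n$ with $E|\Xv|^2\le n$. A
receiver at SNR $s$ knows $s$ and observes
\[
\Yv_s=\Xv+\Zv/\sqrt{s}.
\]
Its distortion is $D(s)=\limsup\frac1n\mmse(\Vv|\Yv_s)$, where
$\mmse(\Vv|\Yv)=E|\Vv-E[\Vv|\Yv]|^2$. The scheme has \emph{exponent} $-1$ if
$\log D(s)/\log s\to-1$ as $s\to\infty$. The eavesdropper observes
$\Yv_e=\Yv_{s_e}$, and the leakage rate is $\limsup\frac1nI(\Vv;\Yv_e)$. We write
\[
C(s)=\tfrac12\log(1+s),\qquad \rho_s=\frac{s}{1+s},\qquad
\rho_e=\rho_{s_e},\qquad\rho_d=\rho_{s_d}.
\]
Throughout, $0<s_e<s_d$, and the allowed leakage rate (called $I_\epsilon$ in
\cite{wn}) satisfies $0\le L<C(s_e)$. For larger $L$ uncoded transmission is
admissible. Even a transmitter that knows $s>s_e$ is subject to
\cite{yamamoto,wn}
\begin{equation}\label{eq:informed}
D(s)\ge e^{-2L}\,\frac{1+s_e}{1+s}.
\end{equation}
Let $D^*$ be the right side at $s=s_d$. For $\eta\ge0$, an
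\emph{$(L,\eta)$-scheme} is one with leakage rate at most $L$ and
$D(s_d)\le e^{2\eta}D^*$. Thus $\eta=0$ means optimal at the design SNR. Our
problem is to find $\Dm(s;L,\eta)$, the infimum of $D(s)$ over all
$(L,\eta)$-schemes. As $\eta$ varies, it traces the boundary of the distortion
region for the two SNRs $s$ and $s_d$.

We recall the earlier work before stating the results. The wiretap channel is
due to Wyner \cite{wyner}, and its Gaussian version to Leung-Yan-Cheong and
Hellman \cite{lh}. Bagherikaram and Plataniotis \cite{bp1,bp2} extended
\cite{wn} to models with side information, again for $s\ge s_d$. Secure hybrid
coding for a known channel is studied in \cite{vps,scp}. Yu, Li and Li
\cite{yll} protect an uncoded broadcast by a random rotation chosen with a
shared key. Bustin et al.\ \cite{bustin} study how well the \emph{codeword} of
an optimal wiretap code can be estimated at each SNR. For the \emph{source} at
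$s_e<s<s_d$, we know of no earlier outer bound beyond \eqref{eq:informed}, and
of no scheme that is optimal at $s_d$ and was shown to have $D(s)<1$.

For $s>s_e$ put
\[
\theta=\theta(s)=\frac{\log\rho_s}{\log\rho_e}\in(0,1),\qquad
\lambda=1-e^{-2L}.
\]
Let $\Psi_s$ be the piecewise linear interpolation of $u\mapsto u^\theta$ on
$[0,1]$ at the nodes $u=\rho_e^k$, $k=0,1,2,\dots$. It is concave and
increasing, with $\Psi_s(0)=0$ and $\Psi_s(\rho_e^k)=\rho_s^k$.

\begin{theorem}[Schemes optimal at the design SNR]\label{th:1}
\begin{enumerate}
\item[(a)] Every $(L,0)$-scheme satisfies
\[
1-D(s)\le\Psi_s(\lambda)\le\lambda^{\theta(s)}\qquad\text{for }s_e<s<s_d .
\]
\item[(b)] There are $L_0,K>0$, depending only on $s_e$, such that for
$0<L\le L_0$ a single $(L,0)$-scheme has exponent $-1$ and satisfies
\[
1-D(s)\ge(1-D^*)(1-KL\log^2L)\,\Psi_s(\lambda)\qquad\text{for all }s_e<s<s_d .
\]
\end{enumerate}
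\end{theorem}

\begin{theorem}[The tradeoff between two SNRs]\label{th:2}
Fix $s_e$, and let $\ell=L+s\eta$.
\begin{enumerate}
\item[(a)] As $\ell\to0$,
\[
\Dm(s;L,\eta)=(1+o(1))\bigl(1-\ell^{\theta(s)}\bigr),
\]
uniformly over all $s,s_d$ with $s_e<s\le s_d/2$. For $\eta=0$ this holds
uniformly over $s_e<s<s_d$.
\item[(b)] For each $\tau<1$ there is $K=K(s_e,\tau)$ such that, for all
$0\le L<C(s_e)$, $\eta\ge0$ and $s_e<s\le\tau s_d$,
\[
\frac1K\le\frac{\Dm(s;L,\eta)}{\min\{1,\;s^{-1}\log(2+1/\ell)\}}\le K .
\]
\item[(c)] If $s_d\ge2(1+s_e)$, then as $L\to0$ a single $(L,0)$-scheme has
$D(s)\le(2+o(1))\Dm(s;L,0)$ uniformly over all $s>s_e$, on both sides of $s_d$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:1}(b) keeps both conclusions of \cite{wn} and adds a nearly
best possible performance at every SNR between $s_e$ and $s_d$. At $L=0$,
Theorem~\ref{th:1}(a) says that an optimal scheme is useless below its design
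SNR. Theorem~\ref{th:2}(b) shows that \eqref{eq:informed} is loose by a factor
of order $\min\{s,\log(2+1/\ell)\}$, which is unbounded.

We use the entropy power inequality, the rate distortion bound
$I(\Vv;S)\ge-\frac n2\log(\frac1n\mmse(\Vv|S))$, and two further facts. The
first is the I-MMSE relation \cite{gsv}: if $E|\Fv|^2<\infty$, then
\[
I(\Fv;\sqrt t\,\Fv+\Zv\,|\,S)=\tfrac12\int_0^t\mmse(\Fv\,|\,S,\sqrt u\,\Fv+\Zv)\,du .
\]
The second is Talagrand's inequality \cite{talagrand}: any law $\nu$ can be
coupled with $\Nc(\mathbf b,vI)$ at mean square distance at most
$2v\,\KL(\nu\|\Nc(\mathbf b,vI))$. We write $\gamma$ for the standard Gaussian
law or density, and
\[
\Gamma(\Xi|S)=E\,\KL(P_{\Xi|S}\,\|\,\gamma).
\]

\section{Hybrid scheme using secrecy coding and polynomial quantization}

In \cite{wn} a quantization point is unrelated to the channel codeword that
carries it. Here the quantization point is a fixed polynomial of high degree in
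the codeword. A receiver that cannot decode evaluates the polynomial at its
estimate of the codeword. For degree $k$ it recovers a fraction of about
$\rho_s^k$ of the source energy, while the eavesdropper gets about $\rho_e^k$.

Random polynomial maps were proposed for coding and encryption in
\cite{sourlas,fyodorov,bereyhi}, with analyses from statistical physics. There
the map takes the data to the channel input. We use it in the opposite
direction. Nonlinear codes were used for graceful degradation on the erasure
channel in \cite{rp}. The analysis through an idealized source follows
\cite{scp}, and the rotation of the analog part follows \cite{yll}.

Let $\xi(q)=\sum_{k\ge3}\xi_kq^k$ be a polynomial with $\xi_k\ge0$ and
$\xi(1)=1$. For $0\le z<1$ define
\[
\phi_z(q)=\frac{\xi(z+(1-z)q)-\xi(z)}{1-\xi(z)},\qquad
\Delta(\phi)=\sup_{0\le q<1}\left\{\frac12\log\frac{1-q^2}{1-\phi(q)^2}
+\frac{\phi(q)}{1+\phi(q)}\right\}.
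\]
Split the power as $p_1+p_2+p_3=1$ with $p_1,p_3\ge0$ and $p_2>0$, and fix
$s_1\in[s_e,s_d]$. The first layer carries only random bits and is decodable at
$s_1$. The second carries the quantizer, and the third is analog. Put
\[
e^{2\eta_1}=\frac{1-p_1\rho_{s_1}}{1-p_1\rho_d},\quad
\sigma^2=e^{2\eta_1}D^*(1+p_3s_d),\quad a=1-\sigma^2,\quad
z_s=\frac{p_2s}{1+(1-p_1)s}\le\rho_s,
\]
and
\[
\Lambda=-\tfrac12\log\bigl(1-a\,\xi(z_{s_e})\bigr)+a\,\Delta(\phi_{z_{s_e}}).
\]

\begin{proposition}\label{pr:inner}
Suppose that $\sigma^2\le1$ and
\begin{equation}\label{eq:cond}
\Lambda\le L+\frac12\log\frac{1-p_1\rho_e}{1-p_1\rho_{s_1}} .
\end{equation}
Then there is an $(L,\eta_1)$-scheme with
\begin{equation}\label{eq:inner}
D(s)\le1-a\,\xi(z_s)\quad(s_1\le s<s_d),\qquad
D(s)\le\frac{\sigma^2}{1+p_3s}\quad(s\ge s_d).
\end{equation}
\end{proposition}

The rest of this section proves the proposition.

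\subsection{The code}

Fix a block dimension $m$, and write $\bar{\mathbf u}=\mathbf u/|\mathbf u|$.
Let $G:\mathbb{R}^m\to\mathbb{R}^m$ have coordinates
$G_i(\mathbf u)=\sum_k\sqrt{\xi_k}\,\langle J_{i,k},\mathbf u^{\otimes k}\rangle$,
where the tensors $J_{i,k}$ have independent $\Nc(0,1)$ entries. The
coordinates are independent Gaussian fields with covariance
$\xi(\langle\mathbf u,\mathbf u'\rangle)$. Independently, let
$\Uv,\Tv,\Wv\sim\Nc(0,I_m)$, let $O$ be a uniform orthogonal matrix, and let
$\upsilon$ be uniform on $[0,1]$. With $F$ the distribution function of
$|\Wv|$, we scramble $\Wv$ into
\[
\Wv'=F^{-1}\bigl((F(|\Wv|)+\upsilon)\bmod1\bigr)\,O\bar\Wv .
\]
Then $\Wv'$ is independent of $\Wv$, and it is standard Gaussian given
$(O,\upsilon)$. Also $E|O^{T}\Wv'-\Wv|^2=2\,\mathrm{Var}|\Wv|\le2$. One block
of an idealized source and of the channel input is
\begin{equation}\label{eq:block}
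\Vt=\sqrt a\,G(\bar\Tv)+\sigma\Wv,\qquad
\Xv=\sqrt{p_1}\,\Uv+\sqrt{p_2}\,\Tv+\sqrt{p_3}\,\Wv' .
\end{equation}
Write $\Yv_s'=\Yv_s-\sqrt{p_1}\,\Uv$. The pair $(\Tv,\Yv'_s)$ is jointly
Gaussian with squared correlation $z_s$, and is independent of $(G,\Wv)$.

Call $\mathsf U=(\Uv,G)$ a cloud letter and $\mathsf T=(\Tv,O,\upsilon)$ a
satellite letter. Define
\[
R_1=-\tfrac12\log(1-p_1\rho_{s_1}),\qquad
R_2=\tfrac12\log\frac{1+(1-p_1)s_d}{1+p_3s_d}.
\]
Since $1+(1-p_1)s_d=(1+s_d)(1-p_1\rho_d)$, the definition of $\sigma$ gives
\begin{equation}\label{eq:rates}
R_1+R_2=\log(1/\sigma)+C(s_e)-L .
\end{equation}
Let $n=Nm$ and $0<\epsilon<1$. The public codebook $\mathcal C$ has
$M_1=\lceil e^{n(1-\epsilon)R_1}\rceil$ cloud words, each with
$M_2=\lceil e^{n(1-\epsilon)R_2}\rceil$ satellite words. Every word has $N$
letters, and all letters are drawn independently. In the \emph{idealized
system}, a cloud and one of its satellites are chosen uniformly, and
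\eqref{eq:block} is applied in each block with a fresh $\Wv$. We first analyze
this system on average over $\mathcal C$. We let $N\to\infty$, then
$m\to\infty$, then $\epsilon\to0$.

\subsection{Distortion}

Averaged over $\mathcal C$, the layers not yet decoded are white Gaussian
noise. By the random coding theorem for the Gaussian channel, the cloud is
decoded with vanishing error probability when $s\ge s_1$, and then the
satellite when $s\ge s_d$. We project all estimates onto the ball of radius
$2\sqrt n$. As the idealized source is standard Gaussian on average, decoding
errors then add $o(1)$ to the distortion.

For $s\ge s_d$ the receiver cancels both digital layers, estimates $\Wv'$
linearly, and applies $O^T$. The distortion tends to $\sigma^2/(1+p_3s)$.

For $s_1\le s<s_d$ it outputs $\sqrt a\,G(\sqrt{z_s}\,\bar\Yv_s')$ in each
block. The distortion is
\[
1-2a\,E\,\xi\bigl(\sqrt{z_s}\,\langle\bar\Tv,\bar\Yv'_s\rangle\bigr)+a\,\xi(z_s).
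\]
This tends to $1-a\xi(z_s)$, because
$\langle\bar\Tv,\bar\Yv'_s\rangle\to\sqrt{z_s}$ in probability.

\subsection{Information leakage}

We need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{le:field}
\begin{enumerate}
\item[(i)] As $m\to\infty$, $\Gamma(\Vt|G)=o(m)$ and
$\Gamma(\Vt|\Yv'_{s_e},G)\le m\Lambda+o(m)$.
\item[(ii)] There are $k_0,K$, depending only on $s_e$, such that
$\Delta(\phi_z)\le Kk^2\rho_e^{2k}$ whenever $z\le\rho_e$, $k\ge k_0$, and
$\xi$ involves only the degrees $k$ and $k+1$.
\end{enumerate}
\end{lemma}

Let $\Xi=(\Vt,\sqrt{\rho_e}\,\Yv_e)$ for one block, and let $\Xi^N$ collect all
$N$ blocks. The leakage of the idealized source is at most
$\Gamma(\Xi^N|\mathcal C)$. We bound this by the usual resolvability argument
(see e.g.\ \cite{hk}). By symmetry we may assume that the pair $(1,1)$ is sent.
Then
\begin{align*}
\Gamma(\Xi^N|\mathcal C)
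&=E\log\frac1{M_1M_2}\sum_{i,j}
\frac{p(\Xi^N|\mathsf U_i^N,\mathsf T_{ij}^N)}{\gamma(\Xi^N)}\\
&\stackrel{(a)}{\le}E\log\left[\frac{p(\Xi^N)}{\gamma(\Xi^N)}
+\frac{p(\Xi^N|\mathsf U_1^N)}{M_1\gamma(\Xi^N)}
+\frac{p(\Xi^N|\mathsf U_1^N,\mathsf T_{11}^N)}{M_1M_2\gamma(\Xi^N)}\right]\\
&\stackrel{(b)}{\le}\max\bigl\{N\Gamma(\Xi),\;N\Gamma(\Xi|\mathsf U)-\log M_1,\;
N\Gamma(\Xi|\mathsf U,\mathsf T)-\log M_1M_2\bigr\}+o(N).
\end{align*}
Here $(a)$ is Jensen's inequality over the words not sent. In $(b)$ we bound
the sum by three times its largest term, and apply the law of large numbers in
$L^1$ to the three log likelihood ratios.

The vectors $\Vt$ and $\sqrt{\rho_e}\,\Yv_e$ are independent and standard
Gaussian, so $\Gamma(\Xi)=0$. The chain rule, Lemma~\ref{le:field}(i) and
\eqref{eq:cond} give
\[
\Gamma(\Xi|\mathsf U)=-\tfrac m2\log(1-p_1\rho_e)+\Gamma(\Vt|\Yv'_{s_e},G)
\le m(R_1+L)+o(m).
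\]
Given $(\mathsf U,\mathsf T)$, the vector $\Vt$ is Gaussian with variance
$\sigma^2$ and determines $\Xv$. So by \eqref{eq:rates},
\[
\Gamma(\Xi|\mathsf U,\mathsf T)=m\bigl(\log(1/\sigma)+C(s_e)\bigr)=m(R_1+R_2+L).
\]
Hence $\frac1n\Gamma(\Xi^N|\mathcal C)\le L+o(1)$.

The same argument applies with $\Vt$ in place of $\Xi$. The three divergences
are then $0$, $o(m)$ and $m\log(1/\sigma)\le m(R_1+R_2)$. Hence
$\frac1n\Gamma(\Vt^N|\mathcal C)=o(1)$.

\subsection{The actual encoder}

Fix finitely many SNRs. The power, the two divergences and the squared errors
at these SNRs are additive when codebooks are concatenated. By the law of large
numbers, some fixed concatenation of independently drawn codebooks has all of
them, per symbol, arbitrarily close to their averages.

For this fixed code, Talagrand's inequality couples the idealized source with
the true source at mean square distance $o(1)$ per symbol. Given $\Vv$, the
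encoder draws $\Vt$ from this coupling, and then draws $\Xv$ from its
conditional law given $\Vt$. Since $\Vv\to\Vt\to\Xv$ is a Markov chain, the
leakage does not increase. The distortions change by $o(1)$.

Repeating the code and appending a vanishing fraction of zero inputs gives all
large lengths and meets the power constraint. A diagonal choice now gives one
scheme satisfying \eqref{eq:inner} at $s_1$, $s_d$ and all rational $s\ge s_1$.
Since $D$ is nonincreasing and each bound is continuous, \eqref{eq:inner} holds
for all $s\ge s_1$. This proves Proposition~\ref{pr:inner}.

As a special case, take $p_1=0$ and $p_3=(1/D^*-1)/s_d$. Then $a=\Lambda=0$.
So $(L,0)$-schemes with exponent $-1$ exist for every $L$, including the case
$L=0$ asked about in \cite{wn}. That exponent can also be read from the
distortion formula stated in \cite[(52)]{bp2}.

\section{Outer bounds below the design SNR}

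Both outer bounds start from the fact that a good scheme has nearly Gaussian
channel outputs (compare \cite{bustin}). Let
$\delta_n(s)=C(s)-\frac1nI(\Xv;\Yv_s)\ge0$. Then
\begin{equation}\label{eq:ent}
h(\sqrt{\rho_s}\,\Yv_s)=\tfrac n2\log(2\pi e)-n\delta_n(s),\qquad
\Gamma(\sqrt{\rho_s}\,\Yv_s)\le n\delta_n(s),
\end{equation}
where the inequality uses the power constraint.

\begin{lemma}\label{le:gauss}
For $s\le s_d$ we have $\delta_n(s)\le\delta_n(s_d)$. For an $(L,\eta)$-scheme,
\[
\limsup\delta_n(s_d)\le\delta:=\frac{\eta\rho_d}{\rho_d-\rho_e}.
\]
\end{lemma}

\begin{IEEEproof}
The entropy power of $\Yv_s$ is $e^{-2\delta_n(s)}/\rho_s$. So the entropy
power inequality gives
$1-e^{-2\delta_n(s)}\le(\rho_s/\rho_d)(1-e^{-2\delta_n(s_d)})$. By concavity,
\begin{equation}\label{eq:concave}
1-e^{-cu}\ge c\,(1-e^{-u})\qquad(0\le c\le1,\ u\ge0),
\end{equation}
and hence $\delta_n(s)\le(\rho_s/\rho_d)\delta_n(s_d)$. As the eavesdropper's
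channel is degraded,
\[
I(\Vv;\Yv_{s_d})-I(\Vv;\Yv_e)\le I(\Xv;\Yv_{s_d})-I(\Xv;\Yv_e).
\]
By the rate distortion bound, the left side is at least
$n(C(s_d)-C(s_e)-\eta-o(1))$. Therefore
$(1-\rho_e/\rho_d)\delta_n(s_d)\le\delta_n(s_d)-\delta_n(s_e)\le\eta+o(1)$.
\end{IEEEproof}

If $\Xv$ were exactly Gaussian, the Hermite expansion would give
$1-D(s)=\sum_k\pi_k\rho_s^k$ with $\pi_k\ge0$ and $\sum_k\pi_k\le1$.
Theorem~\ref{th:1}(a) would follow at once. But distortion is not continuous in
the divergence per symbol. For instance, $\Xv=\pm\Vv$ with the sign sent in
$o(n)$ coordinates can have a jump in $D$ at any chosen SNR. We get around this
in two different ways.

\subsection{Schemes that are optimal at the design SNR}

We prove Theorem~\ref{th:1}(a) by an approximate version of the
Hoeffding--Efron--Stein decomposition \cite{es}, used in the manner of
\cite{dks}. Conditional expectations are first made stable by a weak extra
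observation. This is a variant of the pinning idea of \cite{montanari,em}. We
write $\Fv\simeq\Fv'$ for $E|\Fv-\Fv'|^2=o(n)$.

\begin{lemma}\label{le:pin}
For each $n$, let $\Fv$ be a random vector with $E|\Fv|^2\le n$, and let
$\mathcal B$ be a list of random variables, of length not depending on $n$.
Along a subsequence there are $t_n\to0$ such that $\Sv=\sqrt{t_n}\,\Fv+\Zv$ has
$I(\Fv;\Sv)=o(n)$ and the following property, which persists along further
subsequences. If $B\in\mathcal B$, and $B'$ is any random variable with
$I(\Fv;B'|B,\Sv)=o(n)$, then $E[\Fv|B,\Sv,B']\simeq E[\Fv|B,\Sv]$.
\end{lemma}

The proof is in the Appendix. Now fix an $(L,0)$-scheme, $s\in(s_e,s_d)$ and a
large integer $M$. Put $M_e=\lfloor M\rho_e\rfloor$, $M_s=\lceil M\rho_s\rceil$
and $M_d=\lfloor M\rho_d\rfloor$.

\emph{Step 1: nearly independent observations.} Define
\[
\Av_i=\frac{\Xv}{\sqrt M}+\Zv_i-\frac1M\sum_{l=1}^M\Zv_l,\qquad i=1,\dots,M,
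\]
and $\Av_\alpha=(\Av_i)_{i\in\alpha}$ for $\alpha\subset\{1,\dots,M\}$. Let
$|\alpha|=j$ with $0<j<M$. An orthogonal change of variables turns $\Av_\alpha$
into
\[
j^{-1/2}\sum_{i\in\alpha}\Av_i=\sqrt{j/M}\,\Xv+\sqrt{1-j/M}\,\Zv
\]
together with $j-1$ independent standard Gaussian vectors, which are
independent of $(\Vv,\Xv,\Zv)$. So $\Av_\alpha$ is equivalent to the channel
output with $\rho=j/M$. By \eqref{eq:ent} and Lemma~\ref{le:gauss},
$h(\Av_\alpha)=\frac{|\alpha|n}2\log(2\pi e)-o(n)$ when $|\alpha|\le M_d$. Hence
\begin{equation}\label{eq:indep}
I(\Av_\alpha;\Av_\beta\,|\,\Av_{\alpha\cap\beta})=o(n)
\qquad\text{if }|\alpha\cup\beta|\le M_d .
\end{equation}

\emph{Step 2: stable conditional expectations.} Apply Lemma~\ref{le:pin} to
$\Vv$ and the list of all $\Av_\alpha$, obtaining $\Sv^0$. Put
$\Fv_\alpha=E[\Vv|\Av_\alpha,\Sv^0]$. For each $\alpha$ apply the lemma again,
with fresh noise, to $\Fv_\alpha$ and the list of all $(\Av_\kappa,\Sv^0)$,
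obtaining $\Sv_\alpha$. Let $\Sv^1=(\Sv_\alpha)_\alpha$ and
$\Omega=(\Vv,\Av_1,\dots,\Av_M)$. Then
\begin{equation}\label{eq:small}
I(\Omega;\Sv^0)=o(n),\qquad
I(\Omega,\Sv^0;\Sv^1)\le\sum_\alpha I(\Fv_\alpha;\Sv_\alpha)=o(n).
\end{equation}
Write $E_\alpha=E[\,\cdot\,|\Av_\alpha,\Sv^0,\Sv^1]$. By \eqref{eq:small} and
the property of $\Sv^0$, we have $E_\alpha\Vv\simeq\Fv_\alpha$.

Let $|\alpha\cup\beta|\le M_d$ and $\kappa=\alpha\cap\beta$. By
\eqref{eq:small} and \eqref{eq:indep},
\[
I(\Fv_\alpha;\Av_\beta,\Sv^1|\Av_\kappa,\Sv^0)
\le I(\Av_\alpha;\Av_\beta|\Av_\kappa,\Sv^0)+o(n)
\le I(\Av_\alpha;\Av_\beta|\Av_\kappa)+o(n)=o(n).
\]
Conditioning also on $\Sv_\alpha$, which is part of $\Sv^1$, can only decrease
the left side. So
$E_\beta\Fv_\alpha\simeq E[\Fv_\alpha|\Av_\kappa,\Sv^0,\Sv_\alpha]$. The same
holds with $\kappa$ in place of $\beta$. Therefore
\begin{equation}\label{eq:commute}
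E_\beta E_\alpha\Vv\simeq E_\beta\Fv_\alpha\simeq E_\kappa\Fv_\alpha
\simeq E_\kappa E_\alpha\Vv=E_\kappa\Vv .
\end{equation}

\emph{Step 3: orthogonal decomposition.} Pass to a subsequence along which all
inner products $\frac1nE\langle\cdot,\cdot\rangle$ among $\Vv$ and the
$E_\alpha\Vv$ converge. The limits are the inner products of some Euclidean
vectors $v$ and $v_\alpha$. Put $g(\alpha)=|v_\alpha|^2$. Then $|v|=1$ and
$\langle v,v_\alpha\rangle=g(\alpha)\le1$. By \eqref{eq:commute},
$\langle v_\alpha,v_\beta\rangle=g(\alpha\cap\beta)$ when
$|\alpha\cup\beta|\le M_d$. Define
\[
u_\alpha=\sum_{\kappa\subset\alpha}(-1)^{|\alpha\setminus\kappa|}v_\kappa,\qquad
w_\alpha=\langle v,u_\alpha\rangle
=\sum_{\kappa\subset\alpha}(-1)^{|\alpha\setminus\kappa|}g(\kappa).
\]
Let $|\alpha\cup\beta|\le M_d$. Then
$\langle u_\alpha,v_\beta\rangle
=\sum_{\kappa\subset\alpha}(-1)^{|\alpha\setminus\kappa|}g(\kappa\cap\beta)$.
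This equals $w_\alpha$ if $\alpha\subset\beta$. Otherwise it vanishes, as one
sees by adding or removing a fixed element of $\alpha\setminus\beta$. It
follows that $\langle u_\alpha,u_\beta\rangle=w_\alpha\mathbf 1\{\alpha=\beta\}$.

In particular, $w_\alpha=|u_\alpha|^2\ge0$ for $|\alpha|\le M_d$, and the
$u_\alpha$ with $|\alpha|\le M_d/2$ are pairwise orthogonal. Put
$\pi_k^M=\sum_{|\alpha|=k}w_\alpha$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{k\le M_d/2}\pi^M_k\le1 .
\end{equation}
By M\"obius inversion, $g(\beta)=\sum_{\alpha\subset\beta}w_\alpha$. So the
average of $g(\beta)$ over the sets of size $j$ is
\[
\bar g(j)=\sum_{k\le j}\pi_k^M\,
\frac{j(j-1)\cdots(j-k+1)}{M(M-1)\cdots(M-k+1)} .
\]

\emph{Step 4: conclusion.} By Step 1, $1-D(s)\le\bar g(M_s)$. If
$|\beta|=M_e$, then $I(\Vv;\Av_\beta,\Sv^0,\Sv^1)\le nL+o(n)$, so the rate
distortion bound gives $\bar g(M_e)\le\lambda$.

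The $k$th term of $\bar g(M_s)$ is at most $(M_s/M_d)^k$ times the $k$th term
of $\bar g(M_d)$, and $\bar g(M_d)\le1$. Thus the terms of $\bar g(M_s)$ are
dominated by a geometric sequence, uniformly for large $M$. Let $M\to\infty$
along a sequence on which each $\pi_k^M$ converges to some $\pi_k\ge0$. By
\eqref{eq:bessel}, Fatou's lemma and dominated convergence,
\[
\sum_k\pi_k\le1,\qquad\sum_k\pi_k\rho_e^k\le\lambda,\qquad
1-D(s)\le\sum_k\pi_k\rho_s^k=\sum_k\pi_k\Psi_s(\rho_e^k).
\]
Jensen's inequality, with the missing mass placed at $0$, gives
$1-D(s)\le\Psi_s(\lambda)$. Finally $\Psi_s(\lambda)\le\lambda^\theta$ by
concavity. This proves Theorem~\ref{th:1}(a).

\subsection{Arbitrary schemes}

The argument above needs $\eta=0$. The next bound holds for every $\eta$.

\begin{proposition}\label{pr:outer}
Let $s_e<s<s_d$, $b=\max\{0,\,2/s_d-1/s\}$ and $r=(1+b)\rho_s\in(0,1)$. Let
$i,j\ge1$ be integers with $\rho_sr^{2j}\le\rho_e$. With $\delta$ as in
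Lemma~\ref{le:gauss}, every $(L,\eta)$-scheme satisfies
\[
(1-D(s))^{2i+2j+1}\le2L+2\delta\,(1+2i+2j^2/i).
\]
\end{proposition}

\begin{IEEEproof}
We degrade the receiver's observation by repeated posterior resampling. This
destroys its estimate slowly, yet it acts almost like added Gaussian noise. Let
\[
\Bv=\Xv+\sqrt b\,\Zv,\qquad
\Yv^0=\sqrt{\rho_s}\,\bigl(\Bv+\sqrt{1/s-b}\,\Zv'\bigr),
\]
so that $\Yv^0$ is a scaled output at SNR $s$. Given $\Yv^l$, draw a vector
from $P_{\Bv|\Yv^0}(\cdot|\Yv^l)$, and pass it through $P_{\Yv^0|\Bv}$ to get
$\Yv^{l+1}$. This is a stationary reversible chain, a two block Gibbs sampler,
whose operator description is standard \cite{lwk}.

\emph{The estimate survives.} Let $\mathcal P$ be conditional expectation from
functions of $\Bv$ to functions of $\Yv^0$, with squared norm
$\frac1nE|\cdot|^2$. Put $f=E[\Vv|\Bv]$. Then
$E[\Vv|\Yv^l]=((\mathcal P\mathcal P^*)^l\mathcal Pf)(\Yv^l)$. The spectral
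measure $\mu$ of $\mathcal P^*\mathcal P$ at $f$ lives on $[0,1]$ and has mass
at most one. By Jensen's inequality,
\[
g_l:=\tfrac1nE\bigl|E[\Vv|\Yv^l]\bigr|^2=\int u^{2l+1}\,d\mu(u)\ge g_0^{2l+1}.
\]
The rate distortion bound now gives
\begin{equation}\label{eq:survive}
g_0^{2l+1}\le-\log(1-g_l)\le\tfrac2nI(\Vv;\Yv^l)\le\tfrac2n\Gamma(\Yv^l|\Vv).
\end{equation}

\emph{The chain is nearly Gaussian.} Write $\delta_n=\delta_n(s_d)$ and
$Q^l_{\mathbf y}=\Nc(r^l\mathbf y,(1-r^{2l})I)$. The pair $(\Yv^0,\Yv^1)$ is
distributed as two conditionally independent outputs given $\Bv$. Their sum is
a scaled channel output with noise variance $(b+1/s)/2\ge1/s_d$. Their
difference is an independent Gaussian vector. By \eqref{eq:ent} and
Lemma~\ref{le:gauss}, the law of the pair has divergence at most $n\delta_n$
from the law it would have if $\Xv\sim\gamma$. Under that law the two vectors
are standard Gaussian with correlation $r$. The chain rule, stationarity and
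data processing give
\begin{equation}\label{eq:steps}
E\,\KL\bigl(P_{\Yv^l|\Yv^0}\,\|\,Q^l_{\Yv^0}\bigr)\le l\,n\delta_n .
\end{equation}
By Talagrand's inequality we can generate $\Yv^\circ$ from $(\Yv^0,\Yv^j)$ so
that its law given $\Yv^0$ is $Q^j_{\Yv^0}$, and
\[
E|\Yv^j-\Yv^\circ|^2\le2(1-r^{2j})\,jn\delta_n .
\]
The vector $\Yv^\circ$ is a scaled channel output with
$\rho=\rho_sr^{2j}\le\rho_e$. Hence
\begin{equation}\label{eq:circ}
\Gamma(\Yv^\circ|\Vv)=I(\Vv;\Yv^\circ)+\Gamma(\Yv^\circ)
\le I(\Vv;\Yv_e)+n\delta_n .
\end{equation}
The last $i$ steps absorb the coupling error:
\begin{align*}
\Gamma(\Yv^{i+j}|\Vv)-\Gamma(\Yv^\circ|\Vv)
&\stackrel{(a)}{\le}E\,\KL\bigl(P_{\Yv^{i+j}|\Yv^\circ,\Vv}\,\|\,Q^i_{\Yv^\circ}\bigr)\\
&\stackrel{(b)}{\le}E\,\KL\bigl(P_{\Yv^{i+j}|\Yv^j}\,\|\,Q^i_{\Yv^\circ}\bigr)\\
&\stackrel{(c)}{\le}2in\delta_n+\frac{r^{2i}}{1-r^{2i}}\,E|\Yv^j-\Yv^\circ|^2\\
&\stackrel{(d)}{\le}2n\delta_n\,(i+j^2/i).
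\end{align*}
Here $(a)$ follows from the chain rule and data processing, since the kernel
$Q^i$ preserves $\gamma$. Step $(b)$ uses convexity and the Markov property.
Step $(c)$ uses \eqref{eq:steps} and the following bound for a law $\nu$ with
mean $\mathbf m$:
\begin{align*}
\KL(\nu\|\Nc(\mathbf c',vI))
&=\KL(\nu\|\Nc(\mathbf c,vI))
+\frac{\langle\mathbf m-\mathbf c,\mathbf c-\mathbf c'\rangle}{v}
+\frac{|\mathbf c-\mathbf c'|^2}{2v}\\
&\le2\,\KL(\nu\|\Nc(\mathbf c,vI))+\frac{|\mathbf c-\mathbf c'|^2}{v}.
\end{align*}
This holds because $|\mathbf m-\mathbf c|^2\le2v\,\KL(\nu\|\Nc(\mathbf c,vI))$.
Step $(d)$ uses $1-r^{2j}\le2j\log(1/r)$ and $r^{-2i}-1\ge2i\log(1/r)$.

Combine this with \eqref{eq:circ} and with \eqref{eq:survive} at $l=i+j$. The
claim follows, since $\liminf g_0=1-D(s)$.
\end{IEEEproof}

\section{Comparison of the scheme with the outer bounds}

In this section constants may depend on $s_e$. Note that $s\,\theta(s)$ lies
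between two positive constants for $s>s_e$.

\subsection{Proof of Theorem~\ref{th:1}(b)}

Take $p_1=0$ and $s_1=s_e$, so that $\eta_1=0$ and $z_s=(1-p_3)\rho_s$. For
$0<\varepsilon\le\frac12$, choose $\xi$ on two consecutive degrees $k,k+1$ with
$\xi(\rho_e)=(1-\varepsilon)\lambda$. For small $L$, Lemma~\ref{le:field}(ii)
gives $\Delta(\phi_{z_{s_e}})\le K_1\lambda^2\log^2\lambda$, with $K_1$
independent of $\varepsilon$ and $p_3$. Hence
\[
\Lambda\le-\tfrac12\log\bigl(1-(1-\varepsilon)\lambda\bigr)+K_1\lambda^2\log^2\lambda
\le L-\tfrac12\varepsilon\lambda+K_1\lambda^2\log^2\lambda .
\]
So \eqref{eq:cond} holds with $\varepsilon=2K_1\lambda\log^2\lambda$. Choose
$p_3>0$ so small that $a(1-p_3)^{k+1}\ge(1-\varepsilon)(1-D^*)$. We have
$\xi(\rho_s)=\Psi_s((1-\varepsilon)\lambda)\ge(1-\varepsilon)\Psi_s(\lambda)$.
Proposition~\ref{pr:inner} therefore gives
\[
1-D(s)\ge(1-\varepsilon)^2(1-D^*)\Psi_s(\lambda)\qquad(s_e<s<s_d).
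\]
Since $p_3>0$, \eqref{eq:inner} and \eqref{eq:informed} give the exponent $-1$.

\subsection{Proof of Theorem~\ref{th:2}}

If $\ell=0$, then $\Dm=1$ below $s_d$ by Theorem~\ref{th:1}(a). So let $\ell>0$.

\emph{Lower bounds.} For $\eta=0$, Theorem~\ref{th:1}(a) and
\eqref{eq:concave} give $D(s)\ge1-(2L)^\theta\ge(1-o(1))(1-L^\theta)$.

Next let $s\le s_d/2$. Then $r=\rho_s$ and $\delta=O(\eta)$. Fix
$0<\varepsilon<1$, and take $j=\lceil1/(2\theta)\rceil$ and
$i=\lceil\varepsilon j\rceil$ in Proposition~\ref{pr:outer}. Its right side is
at most $K_\varepsilon\ell$, and $2i+2j+1\le(1+\varepsilon)/\theta+7$. So for
small $\ell$,
\[
D(s)\ge1-(K_\varepsilon\ell)^{\theta/(1+\varepsilon+7\theta)} .
\]
If $\theta\le\varepsilon$, this is at least
$(1-o(1))(1-\ell^\theta)/(1+8\varepsilon)$ by \eqref{eq:concave}. If
$\theta>\varepsilon$, it tends to one uniformly. Letting $\varepsilon\to0$
gives the lower bound in (a).

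For (b), $s\le\tau s_d$ gives $\delta=O(\eta)$ and
$1-r\ge\min\{1,2(1-\tau)\}/(1+s)$. So we may take $i=j=O(s)$, and obtain
$D(s)\ge1-(K\ell)^{1/(Ks)}$ whenever $K\ell<1$, for some $K=K(s_e,\tau)\ge2$.
This suffices when $\ell\le K^{-2}$. For larger $\ell$ we use
$D(s)\ge1/(1+s)$.

\emph{Upper bounds.} If $s<2(1+s_e)$, then $\theta$ is bounded away from zero,
and $\Dm\le1$ suffices for both (a) and (b). So let $2(1+s_e)\le s<s_d$. Fix a
small constant $\ell_0\le\frac12$, and put $\ell'=\min\{\ell,\ell_0\}$ and
$c=(1-\rho_e)/4$. In Proposition~\ref{pr:inner} take
\[
s_1=s,\quad p_1=\min\{s\eta,\ell_0\},\quad p_3=0,\quad\xi(q)=q^k,\quad
k=\left\lceil\frac{\log(c\ell')}{\log\rho_e}\right\rceil .
\]
Then $e^{2\eta_1}\le1+2p_1/s\le\min\{e^{2\eta},2\}$, and so
$\sigma^2\le2(1+s_e)/(1+s)\le1$. Since $\rho_s-\rho_e\ge2c$, the right side of
\eqref{eq:cond} is at least $L+cp_1\ge c\ell'$. If $\ell_0$ is small enough,
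Lemma~\ref{le:field}(ii) gives $\Lambda\le\rho_e^k\le c\ell'$. So
\eqref{eq:cond} holds, and we have an $(L,\eta)$-scheme.

Write $z=z_s$. Using $\sigma^2\le2(1+s_e)(1-z)$ and $k(1-z)z^k\le1-z^k$, we get
\begin{equation}\label{eq:upper}
D(s)\le1-z^k+\sigma^2z^k\le\Bigl(1+\frac{2(1+s_e)}k\Bigr)(1-z^k).
\end{equation}
Bernoulli's inequality gives $z\ge\rho_s^{1/(1-p_1)}$, and
$\rho_s^k\ge(c\rho_e\ell')^\theta$. Hence
\[
1-z^k\le1-(c\rho_e\ell')^{\theta/(1-p_1)} .
\]
As $\ell\to0$ we have $k\to\infty$ and $p_1\to0$, so by \eqref{eq:concave} this
is at most $(1+o(1))(1-\ell^\theta)$. For every $\ell$ it is
$O(s^{-1}\log(2+1/\ell))$. Together with $\Dm\le1$, this proves (a) and (b).

For (c), keep this $\xi$ with $\ell=L$, and take $p_1=0$, $s_1=s_e$ and
$p_3=1/(1+s_d)$. Then $\sigma^2\le2D^*\le1$, and \eqref{eq:cond} holds as
before. For $s\ge s_d$, the bound \eqref{eq:inner} is at most twice the right
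side of \eqref{eq:informed}. For $s<s_d$, \eqref{eq:upper} holds with
$z=\rho_d\rho_s\ge\rho_s^2$. Since
$1-z^k\le2(1-\rho_s^k)\le(2+o(1))(1-L^\theta)$, part (a) completes the proof.

\subsection{An example}

Take the parameters used in the figures of \cite{wn}: $s_e=1$, $s_d=100$ and
$L=0.01$ bit $\approx0.0069$ nat. For $\xi(q)=q^7$, $p_1=0$ and small $p_3$,
numerical evaluation gives $\Lambda\approx0.0063$, so \eqref{eq:cond} holds.
Theorem~\ref{th:1}(a) and Proposition~\ref{pr:inner} then evaluate to
\[
0.116\le\Dm(50;L,0)\le0.147,\qquad0.447\le\Dm(10;L,0)\le0.497,
\]
at $3$ dB and $10$ dB below the design SNR. The bound \eqref{eq:informed} gives
only about $0.039$ and $0.179$.

\section{Conclusion}

We have shown that, with small positive leakage, a secure scheme can be optimal
at its design SNR and still degrade gracefully on both sides of it. Below the
design SNR its performance is limited by a power law in the leakage, which
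polynomial quantization attains asymptotically. For $s\le s_d/2$, a loss $\eta$
at the design SNR has the same first order effect on the distortion as an extra
leakage $s\eta$. The exact value of $\Dm$ for a fixed $L+s\eta>0$ remains open.
So does its sharp asymptotic form when $\eta>0$ and $s_d/2<s<s_d$.

\appendix

\subsection{Proof of Lemma~\ref{le:field}}

Let $\psi(u)=-\frac12\log(1-u^2)+u/(1+u)$, which is increasing on $[0,1)$. Then
$\Delta(\phi)=\sup_q\{\psi(\phi(q))+\frac12\log(1-q^2)\}$. Each $\phi_z$ is a
polynomial $\sum_{j\ge1}b_jq^j$ with $b_j\ge0$ and $\sum_jb_j=1$. For such
$\phi$, the ratio $(1-\phi(q)^2)/(1-q^2)$ is at least one, and it extends
continuously to $q\in[0,1]$, jointly in $q$ and the coefficients. So
$0\le\Delta(\phi_z)\le\frac12$, and $\Delta(\phi_z)$ is continuous in
$z\in[0,1)$.

\emph{A general estimate.} Let $\omega$ be uniform on the unit sphere of a
space of dimension $m$ or $m-1$. Let $H$ have $m$ independent centered Gaussian
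coordinates with covariance $\phi(\langle\omega,\omega'\rangle)$, where $\phi$
is as above. Let $\Vv'=\sqrt{a'}H(\omega)+\sqrt{1-a'}\,\Wv$ with
$0\le a'\le a<1$, and with $\omega,H,\Wv$ independent. We claim that
\begin{equation}\label{eq:field}
\Gamma(\Vv'|H)\le m\,a\,\Delta(\phi)+O(\sqrt m),
\end{equation}
where the implied constant depends only on $a$.

The density of $\Vv'$ given $H$ is the average over $\omega'$ of the densities
of $\Nc(\sqrt{a'}H(\omega'),(1-a')I)$. Put $q=\langle\omega,\omega'\rangle$,
$u=\phi(q)$ and $\mathbf h=H(\omega)$. Given $(\omega,\mathbf h,\Wv)$, we have
$H(\omega')\sim\Nc(u\mathbf h,(1-u^2)I)$. Jensen's inequality under this
conditioning gives
\[
\Gamma(\Vv'|H)\le E\log\int\exp\left(-\frac m2\log(1-a'u^2)
-\frac{|\Vv'-\sqrt{a'}\,u\mathbf h|^2}{2(1-a'u^2)}+\frac{|\Vv'|^2}2\right)d\omega' .
\]
Replace $|\Vv'|^2$, $\langle\Vv',\mathbf h\rangle$ and $|\mathbf h|^2$ by their
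means $m$, $m\sqrt{a'}$ and $m$. The largest resulting change of the exponent,
over all $\omega'$, has expectation $O(\sqrt m)$. The exponent becomes $mf(u)$,
where
\[
f(u)=-\tfrac12\log(1-a'u^2)+\frac{a'u(1-u)}{1-a'u^2}
\le a'\psi(|u|)\le a'\psi(\phi(|q|)).
\]
Hence $f(\phi(q))+\frac12\log(1-q^2)\le a\Delta(\phi)$. Also $f$ is bounded
above in terms of $a$. The density of $q$ is at most
$\sqrt m\,(1-q^2)^{(m-4)/2}$. So the integral of $e^{mf}$ is at most
$2\sqrt m\exp((m-4)a\Delta(\phi)+4\sup f)$, which proves \eqref{eq:field}.

\emph{Part (i).} Since $\xi(q)\le q^3$ on $[0,1]$,
\[
\psi(\xi(q))+\tfrac12\log(1-q^2)\le\frac{q^3}{1+q^3}-\tfrac12\log(1+q^2+q^4)\le0 .
\]
The last step uses $q^2+q^4\ge2q^3$ and $\log(1+2y)\ge2y/(1+y)$ for $y\ge0$. So
$\Delta(\xi)=0$, and \eqref{eq:field} gives $\Gamma(\Vt|G)=o(m)$.

For the second claim, put $\mathbf y=\bar\Yv'_{s_e}$ and
$t=\langle\bar\Tv,\mathbf y\rangle$. Conditioning also on $t$ can only increase
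$\Gamma$. Given $(\Yv'_{s_e},t)$, we have
$\bar\Tv=t\mathbf y+\sqrt{1-t^2}\,\omega$, with $\omega$ uniform on the unit
sphere orthogonal to $\mathbf y$. The field
\[
H(\omega)=\frac{G(t\mathbf y+\sqrt{1-t^2}\,\omega)-G(t\mathbf y)}{\sqrt{1-\xi(t^2)}}
\]
has covariance function $\phi_{t^2}$. Moreover
\[
\Vt=\sqrt a\,G(t\mathbf y)+\sqrt{1-a\xi(t^2)}\;\Vv',\qquad
a'=\frac{a(1-\xi(t^2))}{1-a\xi(t^2)}\le a .
\]
Both $\Vt$ and $\Vv'$ have second moment $m$. For each of them, $\Gamma$ is
therefore $\frac m2\log(2\pi e)$ minus a conditional differential entropy. So
\eqref{eq:field} gives
\[
\tfrac1m\Gamma(\Vt|\Yv'_{s_e},G)
\le E\bigl[-\tfrac12\log(1-a\xi(t^2))+a\Delta(\phi_{t^2})\bigr]+o(1).
\]
Since $t^2\to z_{s_e}$ in probability, the right side tends to $\Lambda$ by
bounded convergence.

\emph{Part (ii).} From $\log(1+u)\ge u/(1+u)$ we get
$\psi(u)\le\frac12(u-\log(1-u))$, and this upper bound is convex. Hence
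\[
\psi(\phi_z(q))+\tfrac12\log(1-q^2)\le\sum_jb_je_j(q),\qquad
e_j(q)=\frac12\Bigl(q^j-\log\frac{1-q^j}{1-q^2}\Bigr).
\]
The functions $e_j$ decrease with $j$. We have $e_1(q)\le q$ and
$e_2(q)=q^2/2$. With $y=q^2$, we have $2e_6=y^3-\log(1+y+y^2)$. This is
negative on $(0,1]$, because $1+y+y^2>e^y$ there, and it behaves like $-y$ near
$0$. So $e_6(q)\le-c_0q^2$ for an absolute constant $c_0>0$.

For $j\le5\le k$, the binomial theorem and $1-\xi(z)\ge1-z$ give
$b_j\le(k+1)^j\rho_e^{k-j}$. So $b_1+\dots+b_5\to0$ as $k\to\infty$, uniformly
in $z\le\rho_e$. For large $k$ it follows that
\[
\sum_jb_je_j(q)\le b_1q-\tfrac12c_0q^2\le\frac{b_1^2}{2c_0}\le Kk^2\rho_e^{2k}.
\]

\subsection{Proof of Lemma~\ref{le:pin}}

For $B\in\mathcal B$ let $\mu_n(t)=\frac1n\mmse(\Fv|B,\sqrt t\,\Fv+\Zv)$. It
lies in $[0,1]$ and is nonincreasing in $t$. Pass to a subsequence along which
$\mu_n(1/l)$ converges to a limit $\mu(1/l)$, for every integer $l\ge1$ and
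every $B$. As $l\to\infty$, $\mu(1/l)$ increases to a limit $\mu_0$. Choose
$t_n=1/l_n\to0$ so slowly that $\mu_n(t_n)\to\mu_0$ for every $B$. The I-MMSE
relation gives $I(\Fv;\Sv)\le nt_n/2=o(n)$.

Fix $t=1/l$. For large $n$, let $\Sv'=\sqrt{t-t_n}\,\Fv+\Zv'$ with $\Zv'$
independent of everything else. The pair $(\Sv,\Sv')$ is equivalent to one
observation of $\Fv$ at SNR $t$. Using the I-MMSE relation at both ends,
\begin{align*}
\tfrac12(t-t_n)\,n\mu_n(t)&\le I(\Fv;\Sv'|B,\Sv)
\le I(\Fv;B'|B,\Sv)+I(\Fv;\Sv'|B,\Sv,B')\\
&\le o(n)+\tfrac12(t-t_n)\,\mmse(\Fv|B,\Sv,B').
\end{align*}
So $\liminf\frac1n\mmse(\Fv|B,\Sv,B')\ge\mu(1/l)$ for every $l$, and hence it
is at least $\mu_0=\lim\frac1n\mmse(\Fv|B,\Sv)$. By orthogonality, the
difference of these two mean square errors equals
$E|E[\Fv|B,\Sv,B']-E[\Fv|B,\Sv]|^2$, which is therefore $o(n)$.

\begin{thebibliography}{99}

\bibitem{goblick} T.~J. Goblick, ``Theoretical limitations on the transmission
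of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.

\bibitem{wn} M.~P. Wilson and K.~Narayanan, ``Transmitting an analog Gaussian
source over a Gaussian wiretap channel under SNR mismatch,'' arXiv:0908.2203.

\bibitem{yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher
system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech.
J.}, vol.~54, 1975.

\bibitem{lh} S.~K. Leung-Yan-Cheong and M.~E. Hellman, ``The Gaussian wire-tap
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{bp1} G.~Bagherikaram and K.~N. Plataniotis, ``Secure joint
source-channel coding with side information,'' arXiv:1008.0223.

\bibitem{bp2} G.~Bagherikaram and K.~N. Plataniotis, ``Secure hybrid
digital-analog coding with side information at the receiver,'' arXiv:1110.3365.

\bibitem{vps} J.~Villard, P.~Piantanida and S.~Shamai, ``Secure transmission of
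sources over noisy channels with side information at the receivers,''
arXiv:1201.2315.

\bibitem{scp} E.~C. Song, P.~Cuff and H.~V. Poor, ``Joint source-channel
secrecy using hybrid coding,'' arXiv:1504.05538.

\bibitem{yll} L.~Yu, H.~Li and W.~Li, ``Joint source-channel secrecy using
uncoded schemes: Towards secure source broadcast,'' arXiv:1607.07040.

\bibitem{bustin} R.~Bustin, R.~F. Schaefer, H.~V. Poor and S.~Shamai, ``On MMSE
properties of codes for the Gaussian broadcast and wiretap channels,''
arXiv:1501.05994.

\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, 2005.

\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other
product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{sourlas} N.~Sourlas, ``Spin-glass models as error-correcting codes,''
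\emph{Nature}, vol.~339, 1989.

\bibitem{fyodorov} Y.~V. Fyodorov, ``A spin glass model for reconstructing
nonlinearly encrypted signals corrupted by noise,'' arXiv:1805.06982.

\bibitem{bereyhi} A.~Bereyhi, B.~Loureiro, F.~Krzakala, R.~R. M\"uller and
H.~Schulz-Baldes, ``Bayesian inference with nonlinear generative models:
Comments on secure learning,'' arXiv:2201.09986.

\bibitem{rp} H.~Roozbehani and Y.~Polyanskiy, ``Graceful degradation over the
BEC via non-linear codes,'' in \emph{Proc. IEEE ISIT}, 2020.

\bibitem{hk} J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion
and stealth,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{es} B.~Efron and C.~Stein, ``The jackknife estimate of variance,''
\emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{dks} A.~Dembo, A.~Kagan and L.~A. Shepp, ``Remarks on the maximum
correlation coefficient,'' \emph{Bernoulli}, vol.~7, 2001.

\bibitem{montanari} A.~Montanari, ``Estimating random variables from random
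sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.

\bibitem{em} A.~El Alaoui and A.~Montanari, ``An information-theoretic view of
stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{lwk} J.~S. Liu, W.~H. Wong and A.~Kong, ``Covariance structure of the
Gibbs sampler with applications to the comparisons of estimators and
augmentation schemes,'' \emph{Biometrika}, vol.~81, 1994.

\end{thebibliography}

\end{document}
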